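# Quantized Measurements from Structurally Random Matrices: Sharp Thresholds for Joint Normality

Claude

*Autonomous unpublished manuscript*

*Abstract*— Haimi-Cohen and Lai proved that a fixed number of outputs of a structurally random matrix (SRM) are asymptotically multivariate normal. We determine how many of them a coder may treat as jointly normal. The whole sequence of $m$ quantized measurements of an $n$-dimensional signal is compared, in total variation, with a quantized Gaussian vector. No noise or dither is added. For local randomization and random convolution, with a bounded signal and nondegenerate covariance, the distance tends to zero exactly when $m=o(n^{3/4})$. For global randomization the threshold is $n^{1-1/\ell}$, where $\ell\ge3$ is the order of the first nonvanishing higher cumulant of the signal's histogram. Above these thresholds the distance tends to one.

## I. INTRODUCTION

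A compressive sensing encoder reduces a signal $\mathbf x\in\mathbb R^n$ to $m\ll n$ measurements,

$$\mathbf y=\Phi\mathbf x, \tag{1}$$

and quantizes them. The length of the coded message, the number of saturations and every other property of the bit stream depend on the joint distribution of all $m$ codewords.

### A. Sensing Matrices

A SRM [2] has the form

$$\Phi=\sqrt{n/m}\,SWR, \tag{2}$$

where $S$ selects $m$ random rows, $W$ is a fast orthogonal transform and $R$ randomizes the signal. *Local randomization* (LR) applies independent random signs, and *global randomization* (GR) applies a random permutation. *Random convolution* (RC) [3] randomizes the phases of the Fourier coefficients.

### B. Distribution of Measurements

Univariate asymptotic normality was shown in [2]. Haimi-Cohen and Lai [1, Theorems 1–3] extended it, for LR, RC and GR, to any fixed number of transform coefficients, without a rate. Recent quantitative results for randomized Hadamard transforms establish normal approximations for single coordinates or small blocks [4][5].

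General central limit theorems allow $m$ to grow. The strongest we know are those of Zhilova [6] for convex sets and of Fang, Su, Wang and Wang [7] for the Wasserstein distance. Applied to LR or RC, both give an error of order $m/\sqrt n$. That order is optimal for general independent sums, so these theorems stop at $m=o(\sqrt n)$. The convex-set bounds for permutation statistics in [8][9] give at best the order $m^{3/2}/\sqrt n$ for GR. For Gaussian sensing matrices, Reeves [10] treats a growing number of noisy projections in relative entropy. None of these results controls arbitrary unions of quantization cells for a SRM.

### C. Our Contribution

We replace the fixed number of coefficients in [1] by the whole measurement vector, and weak convergence by total variation of the codewords. The resulting thresholds exceed $\sqrt n$ by a power of $n$, and each has a matching converse.

| Randomization | Threshold for $m$ |
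|---|---|
| LR or RC | $n^{3/4}$ |
| GR, skewed histogram | $n^{2/3}$ |
| GR, first nonzero higher cumulant of order $\ell$ | $n^{1-1/\ell}$ |

The proof regards the selected rows as a random subset of a set that is larger by a constant factor. Averaging over this subset makes any test of the codewords close to a band-limited function. The expectation of such a function can be computed from the moment generating function at complex arguments.

Several ideas are borrowed. Bounds on correlations are derived from zero-free regions in [12], and our zero-free region for GR is Barvinok's [11]. The function $\phi$ in the Appendix is the Segal–Bargmann transform; the related Hermite method for central limit theorems appears in [13]. Sandwiching approximations, and their combination with noise, come from pseudorandomness [14][15]. Passages from low-degree information to total variation, in other models, appear in [16].

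Sec. II sets up a common description of the three randomizations, and Sec. III defines the distance. Sec. IV and Sec. V state the theorems, and Sec. VI discusses their scope. All proofs are in the Appendix.

## II. GENERAL PROPERTIES OF SRMS

### A. Notation

We omit the factor $\sqrt{n/m}$ and write the transform coefficients as $z=WX$. The real orthogonal matrix $W$ has rows $\mathbf w_a$ and entries $w_{ak}$. The centered random vector $X$ is defined as follows.

- **LR.** $X_k=\pm x_k$, with independent uniform signs.
- **RC.** Let $\hat{\mathbf x}$ be the unitary DFT of $\mathbf x$. Each pair of conjugate frequencies contributes the real and imaginary parts of $\sqrt2\,b_k\hat x_k$, with $b_k$ uniform on the unit circle. A self-conjugate frequency contributes $\pm\hat x_k$. These blocks are independent, and $W$ is the real form of the inverse DFT.
- **GR.** $X_k=(x_{\pi(k)}-\bar x)/\sigma_x$, where $\pi$ is a uniform permutation, and $\bar x$ and $\sigma_x^2>0$ are the mean and variance of the entries of $\mathbf x$. As in [1, Sec. V.B], the first row of $W$ is constant. It measures only $\bar x$ and is never selected.

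The admissible rows are $\mathcal R=\{2,\dots,n\}$ for GR and $\mathcal R=\{1,\dots,n\}$ otherwise. From now on $S$ is a uniform $m$-subset of $\mathcal R$, independent of $X$, and $p=m/n$. A subscript $S$ denotes restriction to $S$.

Fix $A\ge2$ and $\lambda,\varepsilon\in(0,1)$, and put $J=\lceil16/\varepsilon\rceil$. We assume throughout that

$$|X_k|\le A,\qquad |w_{ak}|\le A/\sqrt n. \tag{3}$$

The second condition holds for the Walsh–Hadamard, cosine and Fourier transforms. Positive constants $c,C$ depend only on $A,\lambda,\varepsilon$ and may change between occurrences. The dimension $n$ is large in terms of these parameters.

We write $|v|$ for the Euclidean norm and $v\cdot b=\sum v_kb_k$, also for complex vectors. For a tensor $T$, $T[\cdots]$ is its multilinear form and $\|T\|^2$ is the sum of its squared entries. The symbol $\|\cdot\|_r$ denotes the $\ell^r$ norm of a vector or the $L^r$ norm of a random variable.

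### B. Statistical Properties

Let $\Sigma$ be the covariance of $z_{\mathcal R}$, and let $G\sim\mathcal N(0,\Sigma)$. The eigenvalues of $\Sigma$ are $x_k^2$ for LR and $|\hat x_k|^2$ for RC. For GR, $\Sigma=\frac n{n-1}I$.

Let $\beta(M)$ be the probability that $\Sigma_U$ has an eigenvalue below $\lambda$, for a uniform $M$-subset $U\subset\mathcal R$. Smallness of $\beta$ plays the role of the nondegeneracy condition (14) of [1].

For GR, let $\chi_j$ be the $j$th cumulant of $X_1$, that is, of the standardized histogram of the signal. The governing parameter is

$$\Theta=\Theta(m)=\begin{cases}m^2/n^{3/2}&\text{for LR and RC},\\[2pt] \big(n\sum_{j=3}^J\chi_j^2\,p^j\big)^{1/2}&\text{for GR}.\end{cases} \tag{4}$$

The first lemma lets us treat signs, phases and permutations together.

*Lemma 1:* Let $\Lambda(v)=E\,e^{v\cdot X}$ and $\rho=1/(10A)$. For $v,b\in\mathbb C^n$ with $\|v\|_\infty\le\rho$,

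$$|\Lambda(v+b)|\le e^{5A\|b\|_1}|\Lambda(v)|.\quad\square \tag{5}$$

Let $\kappa_j$ and $\tau_j$ be the cumulant tensors of order $j$ of $X$ and $z$. The entries of $\tau_j$ are $\tau_{\mathbf a}=\kappa_j[\mathbf w_{a_1},\dots,\mathbf w_{a_j}]$, so $\|\tau_j\|=\|\kappa_j\|$. Define

$$\Theta_S^2=\sum_{j=3}^J\sum_{\mathbf a\in S^j}\tau_{\mathbf a}^2 .$$

*Lemma 2:* (a) For $3\le j\le J$ we have $\|\tau_j\|^2\le Cn$, and the entries with a repeated index contribute at most $C$. For GR, $\|\tau_j\|^2=n\chi_j^2+O(1)$. For LR and RC, $\tau_3=0$, and $\|\tau_4\|^2\ge cn$ if $\Sigma\succeq\lambda I$.

(b) For every $1\le m\le|\mathcal R|$,

$$E\Theta_S^2\le C(\Theta^2+p),\qquad \operatorname{var}\Theta_S^2\le Cp\,E\Theta_S^2.\quad\square \tag{6}$$

## III. MEASUREMENT QUANTIZATION

Coefficient $a$ has a scalar quantizer $q_a$. Its thresholds divide the line into half-open cells, and it reports the cell containing its input. There may be finitely or infinitely many thresholds. They may depend on $a$ and $\mathbf x$, but not on $S$ or the randomizer. We require that

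$$\text{distinct thresholds of }q_a\text{ are at least }\Delta=n^{-\varepsilon/30}\text{ apart}. \tag{7}$$

This covers one-bit, uniform and nonuniform quantizers. For the converse statements we exclude trivial quantizers by requiring that

$$\text{every }q_a\text{ has a threshold in }[-A,A]. \tag{8}$$

The distance studied here is

$$D(m)=E_S\,d_{\rm TV}\big(q(z_S),q(G_S)\big), \tag{9}$$

where the two distributions are conditional on $S$. Thus the observer knows which rows were selected. Discarding measurements cannot increase total variation, so $D(m)$ is nondecreasing.

We prove three bounds, in which $K$ is an integer depending only on $A,\lambda,\varepsilon$:

$$D(m)\le C\Theta+\beta(Km)+Cn^{-c}, \tag{10}$$

$$D(m)\ge c\min\{1,\Theta\}-Cn^{-c}, \tag{11}$$

$$D(m)\ge 1-C\Theta^{-c}-Cn^{-c}\qquad(\Theta>0). \tag{12}$$

Theorems 1–3 all assume (3), (7) and $m\le n^{1-\varepsilon}$. In the corollaries, $n\to\infty$ with $A$ and $\lambda$ fixed, the quantizers satisfy (8), and their thresholds are separated by a fixed positive distance.

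## IV. LOCAL RANDOMIZATION

### A. Codewords' Distribution with LR-SRM

*Theorem 1 (joint distribution of LR-SRM codewords):* With LR and $\Theta=m^2/n^{3/2}$:

(a) The upper bound (10) holds.

(b) If $x_k^2\ge\lambda$ for all $k$ and (8) holds, then $\beta=0$ and (11) holds.

(c) Under the conditions of (b), (12) holds. □

### B. Codewords' Distribution with Random Convolution

*Theorem 2 (joint distribution of RC codewords):* With RC and $\Theta=m^2/n^{3/2}$:

(a) The upper bound (10) holds.

(b) If $|\hat x_k|^2\ge\lambda$ for all $k$ and (8) holds, then $\beta=0$ and (11) holds.

(c) Under the conditions of (b), (12) holds. □

Taking $\varepsilon=1/5$, and using monotonicity for larger $m$, gives the threshold.

*Corollary 1:* Under the conditions of Theorem 1(b) or 2(b), $D(m)\to0$ if and only if $m=o(n^{3/4})$. If $m/n^{3/4}\to\infty$, then $D(m)\to1$. □

Below the threshold, the covariance model of [1] therefore predicts the probability of every event involving the codewords, up to a vanishing error.

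## V. GLOBAL RANDOMIZATION

### A. Codewords' Distribution with GR-SRM

*Theorem 3 (joint distribution of GR-SRM codewords):* With GR and $\Theta^2=\sum_{j=3}^J\chi_j^2m^j/n^{j-1}$:

(a) The upper bound (10) holds with $\beta=0$.

(b) If (8) holds, then (11) holds.

(c) If (8) holds, then (12) holds. □

*Corollary 2:* Fix $\ell\ge3$. Suppose that $\chi_j=O(n^{-1/2})$ for $3\le j<\ell$ and that $|\chi_\ell|$ is bounded away from zero. Then $D(m)\to0$ if and only if $m=o(n^{1-1/\ell})$. If $m/n^{1-1/\ell}\to\infty$, then $D(m)\to1$. □

This follows by taking $\varepsilon=1/(2\ell)$ and using monotonicity.

### B. Quantization and Coding of GR-SRM Measurements

For GR the entries of $G$ are independent and identically distributed. Below the threshold, the output of a common quantizer is therefore asymptotically indistinguishable from a memoryless source. Above it, a test distinguishes the codewords from the Gaussian model with error probability tending to zero, even if only their signs are kept.

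## VI. DISCUSSION

Under the conditions of parts (b), the theorems determine $D(m)$ up to constant factors and an additive error $O(n^{-c})$. The threshold is the same for a one-bit quantizer and a fine one.

The results concern the random row selection that defines a SRM, and transforms satisfying (3). For a fixed number of coefficients, [1] also allows prescribed rows and less flat transforms. The bounds in [6][7] likewise apply to prescribed rows, and their distances are not dominated by $D$. For LR and RC our upper bound is useful only when $\beta(Km)$ is small. We have not optimized the exponents $c$ and $\varepsilon/30$, and we do not find the limit of $D$ when $\Theta$ tends to a positive constant.

## APPENDIX: PROOFS

We use the following known results.

*Zero-Free Permanents* [11, Theorem 1.3]: A complex square matrix whose entries all lie within $1/2$ of $1$ has a nonzero permanent. □

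*Restricted Isometry* [17, Theorem 12.31]: Let $W$ satisfy (3), and let $a_1,\dots,a_N$ be independent uniform indices, with $N\ge Cs\log^4n$. With probability at least $1-n^{-\log^3n}$, every $s$-sparse real vector $v$ satisfies $\sum_i(\mathbf w_{a_i}\cdot v)^2\le\frac{3N}{2n}|v|^2$. □

*Gaussian Inequalities* [18]–[20]: Let $Z$ be a standard normal vector. For a closed set $\mathcal G$, $E\exp(\operatorname{dist}(Z,\mathcal G)^2/4)\le1/\Pr\{Z\in\mathcal G\}$. Polynomials of degree at most $J$ in $Z$ satisfy $\|f\|_4\le3^{J/2}\|f\|_2$. A 1-Lipschitz function of $Z$ has variance at most $1$ and, after centering, subgaussian tails with an absolute constant. □

*Bernstein's Inequality* [21]: If a bounded continuous function $f$ has Fourier transform supported in the ball of radius $\omega$, its $k$th derivative in any unit direction is bounded by $\omega^k\|f\|_\infty$. □

*Variance Inequalities* [19][22]: If $X$ consists of independent blocks, then $\operatorname{var}f(X)\le\frac12\sum_iE(f(X)-f(X^i))^2$, where $X^i$ has block $i$ resampled. If $X$ is a uniformly permuted vector, then $\operatorname{var}f(X)\le\frac1{2n}\sum_{k<l}E(f(X)-f(X^{kl}))^2$, where $X^{kl}$ has entries $k,l$ swapped. □

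### A. The Generating Function and the Cumulants

*Proof of Lemma 1:* For LR and RC, $\Lambda$ is a product over blocks of size at most two. Since $e^{2A\rho}\le5/4$, each factor has modulus at least $3/4$ at $v$. Adding $b$ changes the factor by at most $\frac54(e^{At}-1)$, where $t$ is the $\ell^1$ norm of $b$ on the block. Its modulus is therefore multiplied by at most $1+\frac53(e^{At}-1)\le e^{2At}$.

For GR, let $\tilde x_l$ be the standardized signal entries, so that $n!\Lambda(v)=\operatorname{per}(e^{v_k\tilde x_l})$. Put $\delta_k=5(e^{A|b_k|}-1)$ and

$$f(t)=\operatorname{per}\Big(e^{v_k\tilde x_l}+t_k\delta_k^{-1}\big(e^{(v_k+b_k)\tilde x_l}-e^{v_k\tilde x_l}\big)\Big),$$

omitting the second term when $b_k=0$. If $\|t\|_\infty\le1$, all entries lie within $1/2$ of $1$, so $f(t)\neq0$.

The polynomial $f$ is affine in each variable. Set the variables in a set $T$ equal to each other and the rest to zero. The resulting univariate polynomial has no root in the unit disc, so the coefficient of $\prod_{k\in T}t_k$ has modulus at most $|f(0)|$. Hence

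$$|f(\delta_1,\dots,\delta_n)|\le|f(0)|\prod_k(1+\delta_k)\le|f(0)|e^{5A\|b\|_1}.\quad\square$$

Taking $b=-v$ in (5) shows that $\Lambda(v)\ne0$. Thus $L=\log\Lambda$ is holomorphic for $\|v\|_\infty<\rho$, and (5) gives $|\partial_kL|\le5A$. Let $\mathbf e_k$ be the $k$th unit vector. By Cauchy's estimates, for $\|v\|_\infty\le\rho/2$ and $j\le J+1$,

$$|\nabla^jL(v)[\mathbf e_k,b_2,\dots,b_j]|\le C\|b_2\|_\infty\cdots\|b_j\|_\infty. \tag{13}$$

Put $g(v)=L(v)-\frac12\kappa_2[v,v]$. The operator norm of a symmetric matrix is at most its largest absolute row sum. So, in the same region,

$$\|\nabla^2L(v)\|_{\rm op}\le C,\qquad\|\nabla^2g(v)\|_{\rm op}\le C\|v\|_\infty,\qquad\|\nabla g(v)\|_\infty\le C. \tag{14}$$

In particular $\Sigma\preceq CI$. For real $v$, apply (14) to the entries of modulus at most $\rho/2$ and (5) to the others. This gives

$$\Lambda(v)\le e^{C|v|^2},\qquad v\in\mathbb R^n. \tag{15}$$

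*Proof of Lemma 2:* Fix $i\le2$ of the $j$ indices of $\tau_{\mathbf a}$. By orthogonality, the sum of $\tau_{\mathbf a}^2$ over the other indices equals

$$\sum_kE\,\kappa_j[\mathbf w_{a_1},\dots,\mathbf w_{a_i},\mathbf e_k,b_{i+2},\dots,b_j]^2\le Cn^{1-i}. \tag{16}$$

Here the $b$'s are independent vectors of random signs, and the inequality follows from (3) and (13). The cases $i=0$ and $i=2$ give the first sentence of (a).

For LR and RC, symmetry gives $\kappa_3=0$. The diagonal entries of $\kappa_4$ are $-2x_k^4$ for LR, and $-\frac32|\hat x_k|^4$ or $-2|\hat x_k|^4$ for RC. This gives the lower bound on $\|\tau_4\|$.

For GR the diagonal entries of $\kappa_j$ equal $\chi_j$. A general entry $\kappa_\Pi$ depends only on the partition $\Pi$ of the $j$ positions into classes of equal indices. Assign disjoint index sets of size $\lfloor n/J\rfloor$ to the classes, and evaluate $\kappa_j$ on their indicator vectors. The result is $O(n)$ by (13). It also equals $\sum N_{\Pi'}\kappa_{\Pi'}$, summed over the refinements $\Pi'$ of $\Pi$, with counts $N_{\Pi'}\asymp n^{|\Pi'|}$. Induction from the finest partition gives $\kappa_\Pi=O(n^{1-|\Pi|})$. The off-diagonal entries thus contribute $O(1)$ to $\|\kappa_j\|^2$.

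For (b), any $j$ distinct indices lie in $S$ with probability at most $(2p)^j$. Together with (a), this bounds the mean. For the variance, fix a tuple $\mathbf a$. Its inclusion in $S$ is nonpositively correlated with that of a disjoint tuple. The tuples meeting $\mathbf a$ have total squared weight at most $C$, by (16). Those containing a new index are selected with conditional probability at most $2p$. The others are bounded in number, and each has squared weight at most $C/n\le Cp$. Summing over $\mathbf a$ proves (6). □

### B. Comparison with a Weighted Gaussian

Let $M=Km$, with $K$ from Lemma 5 below. Generate $S$ by choosing a uniform $M$-subset $U\subset\mathcal R$ and then a uniform $m$-subset of $U$. Put

$$d=\lceil n^{1-\varepsilon/2}\rceil,\qquad\omega=(d/\log n)^{1/2},\qquad\theta=n^{-\varepsilon/8}.$$

Call $U$ *good* if $\Sigma_U\succeq\lambda I$ and

$$\|W_{U,T}\|_{\rm op}^2\le n^{-\varepsilon/5}\quad\text{for every set }T\text{ of at most }n^{1-\varepsilon/4}\log n\text{ columns}. \tag{17}$$

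Condition (17) fails with probability at most $n^{-2}$. To see this, take $U$ to be the first $M$ distinct admissible values in a sequence of independent uniform indices, and apply restricted isometry to the first $N=\lfloor n^{1-\varepsilon/5}/2\rfloor$ terms. These contain $U$ except with probability at most $n^M(M/n)^N$.

Fix a good $U$ for the rest of this subsection. A *standard complex* vector has independent $\mathcal N(0,I)$ real and imaginary parts. For such a vector $\zeta\in\mathbb C^U$, define

$$B=W_U^T\Sigma_U^{-1/2},\qquad\phi(\zeta)=\Lambda(B\zeta)e^{-\zeta\cdot\zeta/2},\qquad h(\zeta)=h_U(\zeta)=\sum_{j=3}^J\frac{\kappa_j[(B\zeta)^{\otimes j}]}{j!}.$$

For a symmetric tensor $T$ of order $j$, $E|T[\zeta^{\otimes j}]|^2=2^jj!\|T\|^2$. Hence

$$\|h\|_4+\big\|\,|\nabla h|\,\big\|_2\le C\Theta_U. \tag{18}$$

Let $\mathcal T=\{|\zeta|^2\le d,\ \|B\zeta\|_\infty\le\theta\}$. The entries of $B\zeta$ have variance at most $CM/n$, and $M\le Kn^{-\varepsilon/2}d$. Therefore $\Pr(\mathcal T^c)\le n^{-2}$. On $\mathcal T$, (13) and $\theta^J\le n^{-2}$ give

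$$\phi(\zeta)=e^{g(B\zeta)},\qquad|g(B\zeta)-h(\zeta)|+|B^T\nabla g(B\zeta)-\nabla h(\zeta)|\le C/n. \tag{19}$$

*Lemma 3:* If $\Theta_U\le1$, then for any fixed $C_*$ and $2\le r\le\log n$,

$$\big\|\phi\,1\{|\zeta|^2\le C_*d\}\big\|_r\le Ce^{Cr\Theta_U^2}.\quad\square$$

*Proof:* Put $\vartheta=\Theta_U+1/n$. By (18) and (19), there is a closed set $\mathcal G\subset\mathcal T$ of probability at least $1/2$ on which $|g(B\zeta)|$ and $|B^T\nabla g(B\zeta)|$ are at most $C\vartheta$.

Let $|\zeta|^2\le C_*d$, let $\zeta_0$ be a nearest point of $\mathcal G$, and put $t=|\zeta-\zeta_0|$ and $v=B\zeta_0$. Write $B(\zeta-\zeta_0)=b'+b''$, where $b''$ consists of the entries of modulus above $\theta$. There are at most $Cd/\theta^2$ such entries, so (17) gives

$$|b''|^2\le Cn^{-\varepsilon/5}t^2,\qquad\|b''\|_1\le|b''|^2/\theta\le Cn^{-\varepsilon/20}t^2.$$

Apply (5) at $v+b'$, whose entries have modulus at most $2\theta$, and then use (13) and (14):

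$$\begin{aligned}\log|\phi(\zeta)|&\le\operatorname{Re}g(v+b')+C\|b''\|_1+C|b''|^2\\&\le|g(v)|+|\nabla g(v)\cdot(b'+b'')|+C\theta|b'|^2+C\|b''\|_1+C|b''|^2\\&\le C\vartheta(1+t)+Cn^{-\varepsilon/20}t^2.\end{aligned}$$

Thus $r\log|\phi|\le C+Cr^2\vartheta^2+t^2/4$. The lemma follows from $Ee^{t^2/4}\le2$. □

Next we separate a part of $z_U$ with uncorrelated coordinates. Let $Y=\Sigma_U^{-1/2}z_U$, let $Z$ be an independent standard normal vector, and set

$$\Gamma_2=\sqrt{\lambda/2}\,\Sigma_U^{-1/2},\quad\Gamma_1=(I-\Gamma_2^2)^{1/2},\quad\xi_1=\Gamma_1Y+\Gamma_2Z,\quad\xi_2=\Gamma_2Y-\Gamma_1Z.$$

Then $\|\Gamma_1\|_{\rm op}\le1-c$. The vector $\xi=(\xi_1,\xi_2)$ has identity covariance and is subgaussian by (15). Moreover,

$$z_U=\Sigma_U^{1/2}\Gamma_1\xi_1+\sqrt{\lambda/2}\,\xi_2. \tag{20}$$

Correspondingly, write $\zeta=\Gamma_1\zeta_1+\Gamma_2\zeta_2$, with independent standard complex vectors $\zeta_l=y_l+i\eta_l$, and put $y=(y_1,y_2)$. Call a bounded continuous function on $\mathbb R^U$ *band-limited* if its Fourier transform is supported in the ball of radius $\omega$.

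*Lemma 4:* There are constants $C_1,C_2\ge1$ with the following property. Let

$$\Omega=\{|y_1|^2\le d,\ |\zeta_2|^2\le C_1d,\ |\eta_1|^2\le C_2d\}.$$

Every bounded Borel function $P(v,u)$ that is band-limited in $u$ satisfies

$$\big|E[P(\xi);|\xi_1|^2\le d]-E[P(y)\phi(\zeta);\Omega]\big|\le Ce^{-d}\|P\|_\infty.\quad\square$$

*Proof:* Assume $\|P\|_\infty=1$. By (15) and the bound on $\Gamma_1$,

$$|\phi(\zeta)|\le\exp\big(C|y_1|^2+C|\zeta_2|^2+(1-c)|\eta_1|^2/2\big). \tag{21}$$

Let $P_0$ be the Taylor polynomial of $P$ in $u$, at zero, of degree $d-1$. Bernstein's inequality gives $|P-P_0|\le(e\omega|u|/d)^d$. Both $\xi_2$ and $y_2$ are subgaussian vectors of dimension at most $d$, so their norms have $2d$th moments at most $(Cd)^d$. The remainder is therefore at most $(C/\log n)^{d/2}$ in $L^2$ under either law, and also pointwise on $\Omega$. On $\Omega$ we have $|\phi|\le e^{Cd}$. It suffices to prove the estimate for $P_0$, which satisfies $\|P_0(y)\|_2\le2$.

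For fixed $\zeta_2$, consider the complex measure $E[e^{\zeta_2\cdot\xi_2-\zeta_2\cdot\zeta_2/2};\xi_1\in dv]$. Its Laplace transform is $e^{\zeta_1\cdot\zeta_1/2}\phi(\Gamma_1\zeta_1+\Gamma_2\zeta_2)$, which is integrable in $\eta_1$ by (21). Invert it along $\operatorname{Re}\zeta_1=v$. This shows that its density with respect to $\mathcal N(0,I)$ is

$$f_v(\zeta_2)=E_{\eta_1}\phi\big(\Gamma_1(v+i\eta_1)+\Gamma_2\zeta_2\big).$$

For $|v|^2\le d$, the function $f_v$ is entire and bounded by $e^{C(d+|\zeta_2|^2)}$. Let $f_v^0$ be its Taylor polynomial of degree $d-1$.

The Hermite polynomials have generating function $e^{\zeta_2\cdot u-\zeta_2\cdot\zeta_2/2}$ and satisfy $E[\mathrm{He}_\alpha(y_2)\zeta_2^{\alpha'}]=\alpha!\,1\{\alpha=\alpha'\}$. Expanding $P_0$ in them gives the exact identity

$$E[P_0(\xi);|\xi_1|^2\le d]=E[P_0(y)f^0_{y_1}(\zeta_2);|y_1|^2\le d].$$

We modify the right side in three steps.

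First, Cauchy's estimates at radius $\sqrt d$ give, for $|\zeta_2|^2\ge d$,

$$|f_v^0(\zeta_2)|\le de^{Cd}(|\zeta_2|^2/d)^{d/2}\le e^{Cd+|\zeta_2|^2/16}.$$

Since $Ee^{|\zeta_2|^2/4}=2^M$, Cauchy–Schwarz shows that restricting to $|\zeta_2|^2\le C_1d$ costs at most $e^{-d}$, for large $C_1$.

Second, on this ball we may replace $f_v^0$ by $f_v$ at no cost. Under the measure-preserving rotation $\zeta_2\mapsto e^{it}\zeta_2$, the function $P_0$ has frequencies of modulus below $d$, whereas $f_v-f_v^0$ has only frequencies at least $d$. Their product integrates to zero.

Third, insert the definition of $f_v$. By (21), restricting to $|\eta_1|^2\le C_2d$ costs at most $e^{Cd-cC_2d}\le e^{-d}$, for large $C_2$. □

The next lemma handles the discontinuities of the quantizers. Its norms and expectations refer to the standard normal measure.

*Lemma 5:* Let $u_0=C_0\sqrt{\log n}$. There is an integer $K$, depending only on $C_0$ and $\varepsilon$, such that the following holds for $|U|=Km$. Give each coordinate a $\Delta$-separated set of thresholds in $[-u_0,u_0]$. For each $m$-subset $S\subset U$, let $f_S$ take values in $[-1,1]$ and depend only on the cells of the coordinates in $S$. Let $f$ be the average of the $f_S$. Then there are band-limited $P,Q$ with

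$$|f-P|\le Q,\qquad\|P\|_\infty+\|Q\|_\infty\le n^{Cm},\qquad\|Q\|_{r'}\le n^{-\varepsilon/16},$$

where $1/r'=1-1/\log n$. □

*Proof:* Let $\mathcal H_a$ be the space of mean-zero functions of $u_a$ that are constant on cells. Write the orthogonal Hoeffding decomposition as $f=\sum_If^I$, with $f^I\in\bigotimes_{a\in I}\mathcal H_a$. The component $f_S^I$ vanishes unless $I\subset S$, so Cauchy–Schwarz gives

$$\|f^I\|_2^2\le\Pr\{I\subset S\}\,E_S\|f_S^I\|_2^2. \tag{22}$$

Hence $\sum_{|I|=s}\|f^I\|_2^2\le K^{-s}$, and there are no terms with $s>m$. The constant term needs no approximation. We approximate each level $1\le s\le m$ at its own scale

$$\delta=2\sqrt s/\omega\le n^{-\varepsilon/5}.$$

*One coordinate.* Let $\Xi$ be the distribution function of a Schwartz probability density with Fourier support in $[-1,1]$. For a large constant $\ell$, let $\Xi_*$ be a sufficiently large multiple of $\Xi'*(1+|\cdot|)^{-\ell}$. Both functions have Fourier support in $[-1,1]$, and

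$$|1\{x\ge0\}-\Xi(x)|\le\Xi_*(x)\le C(1+|x|)^{-\ell}.$$

For a threshold $t$, let $R_t(u)$ be $1\{u\ge t\}-\Xi((u-t)/\delta)$ minus its mean. Let $\bar R_t(u)$ be $\Xi_*((u-t)/\delta)$ plus its mean. With $\gamma$ the standard normal density,

$$|R_t|\le\bar R_t\le C,\qquad E\bar R_t\le C\delta\gamma(t). \tag{23}$$

Indeed, $\gamma(u)\le e\gamma(t)$ when $|u-t|\le1/u_0$. The remaining region contributes at most $C\delta(u_0\delta)^{\ell-1}\le\delta\gamma(u_0)$, if $\ell$ is large.

Let $\partial_t\psi$ be the jump of $\psi\in\mathcal H_a$ at $t$. Both adjacent cells have measure at least $c\Delta\gamma(t)$, so this functional has norm $\nu_t\le C(\Delta\gamma(t))^{-1/2}$. A coordinate has at most $n^{\varepsilon/15}$ thresholds. Thus (23) gives

$$\sum_t\nu_t\|R_t\|_2\le Cn^{\varepsilon/12}\sqrt\delta\le1,\qquad\sum_t\nu_tE\bar R_t\le\mu:=Cn^{\varepsilon/12}\delta.$$

Define $\mathcal A_a\psi=\psi-\sum_t(\partial_t\psi)R_t$. This operator has norm at most $2$. Its values have mean zero and Fourier support in $[-1/\delta,1/\delta]$.

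*Products.* Apply the identity $\mathrm{id}=\mathcal A_a+\sum_tR_t\partial_t$ in each coordinate of each $f^I$:

$$\sum_{|I|=s}f^I=\sum_{T,\mathbf t}\Big(\prod_{a\in T}R_{t_a}(u_a)\Big)P_{\mathbf t},\qquad P_{\mathbf t}=\sum_{I\supset T,\,|I|=s}\Big(\bigotimes_{a\in T}\partial_{t_a}\otimes\bigotimes_{a\in I\setminus T}\mathcal A_a\Big)f^I.$$

Here $\mathbf t$ chooses one threshold for each $a\in T$. The function $P_{\mathbf t}$ does not depend on $u_T$, and its summands are orthogonal. Therefore

$$\|P_{\mathbf t}\|_2\le b_{\mathbf t}:=2^s\Big(\prod_{a\in T}\nu_{t_a}\Big)\Big(\sum_{I\supset T,\,|I|=s}\|f^I\|_2^2\Big)^{1/2}.$$

Take the term $T=\emptyset$ as the approximation of level $s$. The error is at most

$$Q_s=\frac12\sum_{T\ne\emptyset,\,\mathbf t}\Big(\prod_{a\in T}\bar R_{t_a}(u_a)\Big)\Big(b_{\mathbf t}+\frac{P_{\mathbf t}^2}{b_{\mathbf t}}\Big),$$

where terms with $b_{\mathbf t}=0$ are omitted. Each product in the expansion of $Q_s$ has at most $2s$ univariate factors, with at most two in any coordinate. Its Fourier support thus lies within radius $2\sqrt s/\delta=\omega$. The same holds for the approximation.

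*Norms.* For large $n$ we have $M\mu^2\le CKsn^{-\varepsilon/3}\log n\le sn^{-\varepsilon/4}$. Cauchy–Schwarz over $T$ gives

$$\|Q_s\|_1\le2^s\big((1+\mu^2)^M-1\big)^{1/2}(2^sK^{-s})^{1/2}\le n^{-\varepsilon/8}(8e/K)^{s/2},$$

where we used $e^{sx}-1\le xe^s$ for $0\le x\le1$.

Every cell has measure at least $n^{-C}$, so $\|\mathcal A_a\psi\|_\infty\le n^C\|\psi\|_2$. Consequently $\|P_{\mathbf t}\|_\infty\le n^{Cs}b_{\mathbf t}$. Both $b_{\mathbf t}$ and the number of terms are at most $n^{Cs}$. Hence $\|Q_s\|_\infty\le n^{Cs}$, with $C$ independent of $K$. For $K\ge8e$, interpolation yields

$$\|Q_s\|_{r'}\le\|Q_s\|_1^{1/r'}\|Q_s\|_\infty^{1/\log n}\le n^{-\varepsilon/16}(8e/K)^{s/4}e^{Cs}.$$

Choose $K$ so that $(8e/K)^{1/4}e^C\le1/2$, and sum over $s$. □

A *test of size $m$* is a family $F=(F_S)$, indexed by the $m$-subsets of $\mathcal R$, of functions $\mathbb R^S\to[-1,1]$ that depend only on the codewords. Thus $2D(m)$ is the supremum of $E[F_S(z_S)-F_S(G_S)]$ over tests.

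*Lemma 6:* There is $c_0>0$ such that the following holds whenever $U$ is good and $\Theta_U\le c_0$. The function $\Psi=e^h1_{\mathcal T}$ satisfies

$$\|\Psi\|_2\le C,\qquad\|\Psi-1-h\|_1\le C\Theta_U^2+C/n.$$

For any quantizers satisfying (7) and any test, the average $\bar F$ of $F_S$ over $S\subset U$ satisfies

$$\big|E\bar F(z_U)-E[\Psi(\zeta)\bar F(\Sigma_U^{1/2}\operatorname{Re}\zeta)]\big|\le Cn^{-c}.\quad\square \tag{24}$$

*Proof:* The first bound follows from (19) and Lemma 3. The second follows from (18), Cauchy–Schwarz and $|e^h-1-h|\le|h|^2\max\{1,|e^h|\}$.

Choose $C_0$ so that each of $\|\xi_2\|_\infty$ and $\|y_2\|_\infty$ exceeds $u_0$ with probability at most $n^{-2}$. This choice does not depend on $K$. Let $\bar u$ be $u$ clipped coordinatewise to $[-u_0,u_0]$, and put

$$f(v,u)=\bar F\big(\Sigma_U^{1/2}\Gamma_1v+\sqrt{\lambda/2}\,\bar u\big).$$

For each $v$, Lemma 5 supplies $P(v,\cdot)$ and $Q(v,\cdot)$. Their explicit construction is Borel in $v$. Apply Lemma 4 to both, followed by Hölder's inequality and Lemma 3:

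$$\begin{aligned}\big|E[f(\xi);|\xi_1|^2\le d]-E[f(y)\phi;\Omega]\big|&\le2\|Q(y)\|_{r'}\|\phi1_\Omega\|_{\log n}+Ce^{-d}n^{Cm}\\&\le Cn^{-\varepsilon/16+Cc_0^2}.\end{aligned}$$

For small $c_0$ this is at most $Cn^{-c}$.

By (20), the first expectation differs from $E\bar F(z_U)$ by $O(M/d+n^{-2})$. In the second, removing the clipping and replacing $\phi1_\Omega$ by $\Psi$ costs $O(1/n)$. This follows from (19), since both weights are bounded in $L^2$ and the exceptional events have probability $O(n^{-2})$. □

### C. Proof of Theorems 1–3

*(a)* If $U$ is good and $\Theta_U\le c_0$, then Lemma 6 and (18) give

$$|E\bar F(z_U)-E\bar F(G_U)|\le C\Theta_U+Cn^{-c}.$$

For $\Theta_U>c_0$ this is trivial. The set $U$ fails to be good with probability at most $\beta(Km)+n^{-2}$. By Lemma 2, $E\Theta_U\le C(\Theta+\sqrt p)$. Averaging over $U$ proves (10).

*(b)* Now $\Sigma\succeq\lambda I$. The claim is trivial if $\Theta<n^{-\varepsilon/4}$, so first assume $n^{-\varepsilon/4}\le\Theta\le1$. Then $p\le n^{-\varepsilon/2}\Theta^2$, and $m$ is large because $\Theta^2\le Cm^3/n^2$.

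For a bounded function $F$ on $\mathbb R^S$, define

$$\mathcal E_S(F)=\sum_{j=3}^J\frac1{j!}\sum_{\mathbf a\in S^j}\tau_{\mathbf a}\,\partial_{b_{a_1}}\cdots\partial_{b_{a_j}}EF(G_S+b)\Big|_{b=0}. \tag{25}$$

Write $G_S=\Sigma_S^{1/2}\operatorname{Re}\zeta$, with $\zeta\in\mathbb C^S$ standard complex. Then $EF(G_S+b)=E[F(G_S)\exp(b\cdot\Sigma_S^{-1/2}\zeta)]$, so $\mathcal E_S(F)=E[Fh_S]$. The same calculation in $\mathbb C^U$ gives $\mathcal E_S(F)=E[Fh_U]$ for $U\supset S$. Hence Lemmas 2 and 6 imply, for every test,

$$\big|E[F_S(z_S)-F_S(G_S)-\mathcal E_S(F_S)]\big|\le C\Theta^2+Cn^{-c}.$$

Here the sets $U$ not covered by Lemma 6 are handled by the trivial bound $2+C\Theta_U$. This is at most $C\Theta_U^2$ if $\Theta_U>c_0$, and the remaining sets have probability at most $n^{-2}$.

Let $\bar h=E[h_S\mid S,q(G_S)]$, which is real. The test $\operatorname{sign}\bar h$ gives

$$2D(m)\ge\|\bar h\|_1-C\Theta^2-Cn^{-c}. \tag{26}$$

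Norms now include the average over $S$. By (6) and (18), $\|\bar h\|_4\le C\Theta$.

Let $\mathcal E_S'$ be the part of (25) coming from tuples of distinct indices. We shall construct a function $F$ of $S$, the codewords and auxiliary randomness independent of $G$, such that

$$EF^2\le C\Theta^2,\qquad E\,\mathcal E_S'(F)\ge c\Theta^2. \tag{27}$$

By Lemma 2(a) and the $L^2$ calculation behind (18), the repeated indices contribute $O(\sqrt p\,\Theta)$ to $E\,\mathcal E_S(F)$. So (27) implies $E[F\bar h]\ge c\Theta^2$, and then $\|\bar h\|_2\ge c\Theta$. Hölder's inequality gives

$$\|\bar h\|_1\ge\|\bar h\|_2^3/\|\bar h\|_4^2\ge c\Theta.$$

With (26), this proves (11) when $\Theta$ is below a small constant. For larger $\Theta$, decrease $m$ until $\Theta$ first falls below that constant. Monotonicity of $D$, together with $\Theta(1)\le C/n$ and $\Theta(m+1)\le2^{J/2}\Theta(m)$, then gives (11).

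It remains to construct $F$. Choose a threshold $t_a\in[-A,A]$ of $q_a$, and put $\psi_a=1\{G_a\ge t_a\}-\Pr\{G_a\ge t_a\}$. For a set $I$ of at most $J$ indices, shift $G$ by $b$ in the indicators and differentiate $E\prod_{a\in I}\psi_a$ once in each $b_a$, $a\in I$. The result at $b=0$ is the density of $G_I$ at $(t_a)_{a\in I}$, which is at least $c$.

For GR, take

$$F=\sum_{I\subset S,\ 3\le|I|\le J}\tau_I\prod_{a\in I}\psi_a,$$

where $\tau_I$ is the entry indexed by any ordering of $I$. The $\psi_a$ are independent and centered. The products are therefore orthogonal, and the derivative indexed by a set $I'\ne I$ annihilates the term $I$. Given $S$, we obtain $EF^2\le\sum\tau_I^2$ and $\mathcal E_S'(F)\ge c\sum\tau_I^2$. Since $z_1=0$, Lemma 2(a) gives $E\sum\tau_I^2\asymp\Theta^2$. This proves (27).

For LR and RC, draw four independent lists of $\lfloor m/4\rfloor$ independent uniform indices. Complete their union at random to a set $S$ of size $m$, which is uniform by symmetry. Let $\hat u_i$ be the sum of $\psi_a\mathbf w_a$ over list $i$, and take

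$$F=\kappa_4[\hat u_1,\hat u_2,\hat u_3,\hat u_4].$$

This is a sum of terms $\tau_{\mathbf a}\psi_{a_1}\cdots\psi_{a_4}$. Since $\tau_3=0$, a term contributes at least $c\tau_{\mathbf a}^2$ to $\mathcal E_S'$ if its indices are distinct, and zero otherwise. Thus $E\,\mathcal E_S'(F)\ge cp^4n=c\Theta^2$.

Put $u=\sum_{a=1}^n\psi_a\mathbf w_a$. Given $G$, the $\hat u_i$ are independent and $E\hat u_i\hat u_i^T\preceq pI+p^2uu^T$. Since $\kappa_4$ is supported on blocks of size at most two,

$$E[F^2\mid G]\le C\sum_{i=0}^4p^{4+i}\|\kappa_4[u^{\otimes i},\cdot]\|^2\le C(p^4+np^8)\sum_k(1+u_k^8).$$

Finally, $Eu_k^8\le C$. To see this, write $G=V+\sqrt\lambda Z$, with $Z$ standard normal and $V$ an independent Gaussian vector. Given $V$, the variable $u_k=\sum_aw_{ak}\psi_a$ is a sum of independent bounded terms with $\sum_aw_{ak}^2=1$, so it is subgaussian about its conditional mean. That mean is a centered $C$-Lipschitz function of $V$, and is also subgaussian. Hence $EF^2\le C(\Theta^2+\Theta^4)$, which proves (27).

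*(c)* We may assume that $\Theta(m)$ exceeds a large constant. Let $m_0$ be the largest integer with $\Theta(2Km_0)\le c_1$, for a small constant $c_1$. Then $2Km_0<m$ and $\Theta(m_0)\ge c$. By (6) and Chebyshev's inequality, a uniform set $U$ of size $2Km_0$ is good and has $\Theta_U\le c_0$ with probability at least $1-Cn^{-c}$.

By (b), there is a test $F$ of size $m_0$ whose average $\tilde F$ over all $m_0$-subsets of $\mathcal R$ satisfies $E\tilde F(z)-E\tilde F(G)\ge c$. We claim that

$$\operatorname{var}\tilde F(z)+\operatorname{var}\tilde F(G)\le Cn^{-c}. \tag{28}$$

Let $\alpha^2=n^{-\varepsilon/(2J)}$ and $z'=\sqrt{1-\alpha^2}\,z_{\mathcal R}+\alpha G'$, where $G'$ is an independent copy of $G$. Given $G'$, a test applied to $z'$ is a test applied to $z$ for other quantizers, which still satisfy (7).

Fix $U$ as above. Write $G'_U=\Sigma_U^{1/2}\operatorname{Re}\zeta''$ and $\zeta'=\sqrt{1-\alpha^2}\,\zeta+\alpha\zeta''$, with $\zeta''$ an independent standard complex vector. Apply (24) to $z'$ conditionally on $\zeta''$, and to $z$ with $\zeta'$ in place of $\zeta$. For any test of size $2m_0$, the two expectations differ by at most

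$$\|\Psi(\zeta)-\Psi(\zeta')\|_1+Cn^{-c}\le C\|h(\zeta)-h(\zeta')\|_2+Cn^{-c}\le C\alpha+Cn^{-c}.$$

Here we used $|e^h-e^{h'}|\le|h-h'|\max\{|e^h|,|e^{h'}|\}$ and $\|\Psi\|_2\le C$. Two independent $m_0$-subsets can be completed to a uniform $2m_0$-subset, so both $\tilde F$ and $\tilde F^2$ are averages of tests of size $2m_0$. Therefore

$$\operatorname{var}\tilde F(z)\le\operatorname{var}\tilde F(z')+Cn^{-c}.$$

Write $\alpha G'=V+\sigma Z$, with $\sigma^2=\lambda\alpha^2$, $Z$ standard normal and $V$ an independent Gaussian vector. Put $H(x)=E\tilde F(x+\sigma Z)$. The Hermite expansion and the argument for (22) give, for every $x$,

$$\sum_{j\ge1}\frac{\sigma^{2j}}{j!}\|\nabla^jH(x)\|^2=\operatorname{var}\tilde F(x+\sigma Z)\le2p. \tag{29}$$

The same expansion, applied to each $F_S$ separately, gives $|\nabla^JH(x)[b^{\otimes J}]|^2\le C(p/\sigma^2)^J$ whenever $\|b\|_\infty\le C/\sqrt n$.

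Fix $V$ and regard $H(\sqrt{1-\alpha^2}\,z_{\mathcal R}+V)$ as a function of $X$. Resampling a block, or swapping two entries, changes at most two coordinates of $X$. By Taylor's formula, the squared change in this function is at most $C(p/\sigma^2)^J$, plus $C$ times the sum of the squared partial derivatives of orders $1,\dots,J-1$ involving only those coordinates. Each partial derivative is counted for at most one block, or for at most $n$ swaps. The variance inequalities, (29) and orthogonality of $W$ bound the variance over $X$ by

$$Cp\sigma^{-2J}+Cn(p/\sigma^2)^J\le Cn^{-\varepsilon/2}.$$

By (29), $H$ is Lipschitz with squared constant $2p/\sigma^2$. So $V$ adds at most $Cp/\sigma^2$ to the variance of $\tilde F(z')$, and $Z$ adds at most $2p$. These last two estimates also bound $\operatorname{var}\tilde F(G)$, after splitting $\sigma Z$ from $G$. This proves (28).

Let $N=\lfloor m/m_0\rfloor$, so that $N\ge c\,\Theta(m)^{2/J}$ by (4). Draw independent uniform $m_0$-subsets $S_1,\dots,S_N$, and complete their union to a uniform $m$-subset. Under either law, the statistic $N^{-1}\sum_iF_{S_i}$ has variance at most $1/N+Cn^{-c}$, by (28). Its two means differ by at least $c$. Chebyshev's inequality gives $D(m)\ge1-C/N-Cn^{-c}$, which implies (12). □
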